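\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\FNN}{\mathrm{FNN}}
\newcommand{\Attn}{\mathrm{Attn}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Wo}{W_{\rm out}}
\newcommand{\mL}{\overline m_{\rm L}}
\newcommand{\mM}{\overline m_{\rm M}}
\newcommand{\mR}{\overline m_{\rm R}}
\DeclareMathOperator{\re}{Re}
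\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\Leb}{Leb}

\title{Generic Lost-in-the-Middle and the Sharp Primacy Exponent in Causal Residual Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huan and Yuan measure the influence of a context position in a causal residual Transformer by the energy of the input adjoint. They deduce primacy and Lost-in-the-Middle from non-cancellation and channel-energy hypotheses. We remove these hypotheses at small boundary scales $\delta$, for typical weights. For a finite network with analytic activation, trained by gradient flow from a random initialization, the influence of any set of positions is comparable with high probability to an explicit Ces\`aro profile. The constants are uniform over all context lengths and all data laws with bounded tokens. Under last-token evaluation and with at least two layers, Lost-in-the-Middle therefore holds with probability at least $1-C(\log\frac1\delta)^{-c}$ at each fixed training time. In continuous depth, the average influence on $[0,\delta)$ is at most $\exp\bigl((4\sqrt{\Gamma_*}+o(1))\sqrt{\log(1/\delta)}\bigr)$, where $\Gamma_*$ is an explicit functional of the output--value spectrum along the trajectory of the first token. This exponent is attained for generic controls. We also prove a joint depth and length limit for the states and the influence density.
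\end{abstract}

\noindent\textbf{Keywords:} positional influence; Lost-in-the-Middle; primacy exponent; gradient flow; Volterra adjoint; sublevel sets of analytic functions.\par\smallskip
\noindent\textbf{MSC 2020:} 68T07; 34E10; 45D05; 65L20.

\section{Introduction}
Language models often use the two ends of a prompt better than its middle \cite{liu}. Huan and Yuan \cite{hy} study this effect for the full pre-normalized Transformer block. They define the influence of a position as the expected squared gradient of the loss with respect to the input at that position. Let $\mL$ and $\mR$ be its averages over the first and last $\delta$-fractions of the context, and $\mM$ its average over the rest. \emph{Primacy} is the inequality $\mL>\mM$, \emph{recency} is $\mR>\mM$, and \emph{Lost-in-the-Middle} is their conjunction.

The shape conclusions of the main theorem of \cite{hy} are conditional. The gradient at an early position is a sum of signed contributions from many causal paths. To exclude cancellation, \cite{hy} assumes pointwise positivity of a covariance of the unknown adjoint, or bounds on its channel energies. This leaves the following question.
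\begin{quote}
For which weights do the causal paths fail to cancel, and how large is the positional bias that results?
\end{quote}
We show that at finite depth strong cancellation occurs only on a set of weights of small measure, whatever the data, and that training for a bounded time is unlikely to reach this set. In continuous depth the answer is spectral: primacy can be reversed, and its generic growth rate is given by a formula that involves only the first token.

\subsection{Relation to earlier work}

\paragraph{Rollout and Ces\`aro models.}
Attention rollout \cite{abnar} replaces each layer by a nonnegative matrix. Wu et al.\ \cite{wu} and Herasimchyk et al.\ \cite{hera} analyze position bias in such models. Chowdhury \cite{chow} computes the logarithmic left tail and the last-token spike of the residual Ces\`aro model, which he derives as a linear description of the network at initialization. His evidence for trained networks is experimental. The shape of our comparison profile is his. Barbero et al.\ \cite{barbero} bound Jacobians from above by sums over attention paths, and our upper bound at finite depth is of that kind.

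\paragraph{Kinetic theory.}
Duerinckx, Geshkovski and Rossi \cite{dgr} prove a U-shaped retrieval profile for a causal particle system on the circle with a positional bias and no trainable matrices. They treat uniform or nearly constant inputs under a smallness condition. They also solve a scalar Volterra--Hardy equation by modified Bessel functions, so the scale $\exp(c\sqrt{\log(1/p)})$ already appears in their work. Section~\ref{sec:cont} treats a matrix equation of this type with noncommuting, depth-dependent and input-dependent coefficients. Eigenvalues of value or output--value matrices were used earlier to detect copying \cite{elhage} and to study clustering \cite{kpr}.

\paragraph{Depth and length limits.}
The approximation results of \cite{hy} concern the forward depth limit, one attention layer, and the terminal adjoint. Gibson and Reisinger \cite{gibson} obtain forward--backward limits in depth and number of heads. Furuya, de Hoop and Peyr\'e \cite{furuya} prove uniform convergence of forward states in the context length at fixed depth.

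\paragraph{Analytic tools.}
Nikolaou et al.\ \cite{niko} prove injectivity of Transformers by combining analyticity, an explicit choice of weights, and the preservation of null sets by training. We use a quantitative form of this scheme. The sublevel estimate that it needs is classical \cite{brudnyi,nsv}. In continuous depth we use ideas from P\'olya's indicator theory \cite{boas} and from the adiabatic theorem for a dominant eigenvalue \cite{nenciu}. We prove the forms of these results that we need.

\paragraph{What is new.}
To our knowledge, neither a lower bound matching the Ces\`aro profile for nonlinear trained networks on arbitrary data, nor a formula for the primacy exponent of the full continuous-depth model, was previously available.

\subsection{Mathematical approach}
\begin{enumerate}[label=(\roman*)]
\item At finite depth, the influence of a region divided by its Ces\`aro prediction is a bounded holomorphic function of the weights, on a domain independent of the length and the data. It is bounded below at one of two explicit parameter values. Hence it is rarely small.
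\item In continuous depth, the adjoint near the left endpoint is a contour integral of the solution of a finite-dimensional linear equation with a spectral parameter. All later tokens enter that equation through a bounded forcing term, which generically does not affect the leading asymptotics.
\end{enumerate}

\subsection{Contributions}
Let $L$ be the context length, $M$ the depth, and $\alpha$ the probability vector with which the loss weights the query positions. The \emph{Ces\`aro profile} is
\begin{equation}\label{eq:w}
w:=(\Id+\mathsf C^\top)^M\alpha,\qquad \mathsf C_{ij}:=i^{-1}1_{\{j\le i\}} .
\end{equation}
The primacy exponent $\kappa$ and the spectral quantity $\Gamma_*$ are defined in Section~\ref{sec:exponent}.

\begin{theorem}[Main conclusions]\label{thm:main}
Consider the Transformer of \cite{hy}, recalled in Section~\ref{sec:model}.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
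\item For Lipschitz inputs and labels, and layer controls converging in $L^1$, the hidden states converge uniformly over all tokens and the influence density converges in $L^1(0,1)$ as $L,M\to\infty$. The rates are given in Theorem~\ref{thm:limit}.
\item Under Assumption~\ref{ass:finite}, fix a training horizon $s_{\max}$. For every $s\le s_{\max}$, every set $E$ of positions and every $\tau\in(0,1)$,
\[
\tau\sum_{j\in E}w_j^2\le\sum_{j\in E}I_{\vartheta_s}(j)\le C\sum_{j\in E}w_j^2
\]
with probability at least $1-C\tau^c$ over the initialization. The constants $C,c>0$ do not depend on $L$, $\alpha$, $E$ or the data law.
\item In the setting of (ii), let $2/L\le\delta\le1/4$. For the token-averaged loss, $\mL/\mM$ has order $\log^{2M}(1/\delta)$. For the last-token loss, $\mL/\mM$ has order $\log^{2M-2}(1/\delta)$ and $\mR/\mM$ has order $L/\delta$. These orders hold in probability, in the sense of Corollary~\ref{cor:lim}. For the last-token loss and $M\ge2$, Lost-in-the-Middle holds with probability at least $1-C(\log\frac1\delta)^{-c}$.
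\item In continuous depth, under Assumption~\ref{ass:cont}, every bounded measurable control satisfies $\kappa\le4\sqrt{\Gamma_*}$. If the total head dimension is at least the hidden dimension, then
\[
\kappa=4\sqrt{\Gamma_*}
\]
for a comeagre set of continuous controls and readouts. In that case primacy also holds at all small scales for a dense subset of the piecewise Lipschitz parameters with $\Gamma_*>0$.
\item In continuous depth, a right bias of the terminal adjoint reaches the input up to a multiplicative constant, for every bounded control (Proposition~\ref{prop:recency}).
\end{enumerate}
\end{theorem}

Part (i) extends parts (i) and (ii) of \cite[Theorem~1.1]{hy}. Parts (ii)--(v) replace the conditional shape statements in its parts (iv) and (v).

\paragraph{Organization of the paper.}
Section~\ref{sec:model} sets up the model and states the joint limit, which is proved in Appendix~\ref{app}. Section~\ref{sec:finite} proves (ii) and (iii). Section~\ref{sec:cont} proves (iv) and (v) and gives counterexamples. Section~\ref{sec:end} lists the limitations.

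\section{Finite and Continuous-Depth Residual Transformers}\label{sec:model}

\subsection{Notation and the masked block}
Fix a hidden dimension $d\ge2$, a vocabulary size $d_v\ge2$, and $N_h$ heads of dimension $d_k$. The activation $\sigma$ has a locally Lipschitz derivative. The depth profile $\zeta:[0,T]\to(0,\infty)$ is Lipschitz. A layer parameter $\theta$ ranges over a Euclidean space $\Theta$. It consists of
\[
W_{Q,h},W_{K,h},W_{V,h}\in\R^{d_k\times d},\quad W_{O,h}\in\R^{d\times d_k},\quad W_1,W_2,b_1,b_2,\gamma_{\LN},\beta_{\LN}.
\]
We stack the heads so that $W_OW_V=\sum_hW_{O,h}W_{V,h}$. Constants $C,c>0$ may change from line to line.

Let $\Pi$ be the orthogonal projection of $\R^d$ onto $V:=\one^\perp$. Put $\nu(x):=|\Pi x|^2/d+\eta_{\LN}$, where $\eta_{\LN}>0$ is fixed, and
\begin{align*}
\LN(x)&:=\gamma_{\LN}\odot\Pi x/\sqrt{\nu(x)}+\beta_{\LN},&
\FNN_\theta(x)&:=W_2\sigma(W_1\LN(x)+b_1)+b_2,\\
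s_h(x,x')&:=(W_{Q,h}\LN(x))^\top W_{K,h}\LN(x')/\sqrt{d_k},&
v_h(x)&:=W_{V,h}\LN(x).
\end{align*}
Then $D\LN(x)=\diag(\gamma_{\LN})S(x)$ with $S=\nu^{-1/2}\bigl(\Pi-\Pi x(\Pi x)^\top/(d\nu)\bigr)$. In particular,
\begin{equation}\label{eq:S}
S(x)\one=0,\qquad e^\top S(x)e\ge\eta_{\LN}\,\nu(x)^{-3/2}|e|^2\quad(e\in V).
\end{equation}

A position $p$ is either an integer in $\{1,\dots,L\}$ or a point of $[0,1]$. Write $\langle\cdot\rangle_p$ for the uniform average over its prefix, $\{1,\dots,p\}$ or $[0,p]$. At $p=0$ this means evaluation at $0$. Define
\[
a_h(p,q):=\frac{e^{s_h(X(p),X(q))}}{\langle e^{s_h(X(p),X(\cdot))}\rangle_p},\qquad
\bar v_h(p):=\langle a_h(p,\cdot)v_h(X(\cdot))\rangle_p,
\]
and set $\Attn_\theta(X):=\sum_hW_{O,h}\bar v_h$ and $\mathscr F_\theta:=\Attn_\theta+\FNN_\theta$. The quotient rule gives
\begin{equation}\label{eq:lin}
D\mathscr F_\theta(X)\xi\,(p)=\mathcal B(p)\xi(p)+\langle K(p,\cdot)\xi(\cdot)\rangle_p,
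\end{equation}
where, with the partial derivatives of $s_h$ taken at $(X(p),X(q))$,
\begin{align*}
K(p,q)&=\sum_ha_h(p,q)W_{O,h}\bigl[Dv_h(X(q))+(v_h(X(q))-\bar v_h(p))D_2s_h\bigr],\\
\mathcal B(p)&=D\FNN_\theta(X(p))+\sum_hW_{O,h}\bigl\langle a_h(p,\cdot)(v_h(X(\cdot))-\bar v_h(p))D_1s_h\bigr\rangle_p .
\end{align*}

\begin{lemma}[Block estimates]\label{lem:block}
The following hold uniformly in $X$, in the positions, and in $\theta$ in a bounded set.
\begin{enumerate}[label=(\alph*)]
\item $\mathscr F_\theta(X)(p)$, $\mathcal B(p)$ and $K(p,q)$ are bounded. They are Lipschitz in $\theta$ and, for the supremum norm on the prefix of $p$, in $X$. Moreover $|K(p,q)-K(p,q')|\le C|X(q)-X(q')|$ and $K\one=\mathcal B\one=0$.
\item If $X\equiv x$, then $\Attn_\theta(X)=W_OW_V\LN(x)$, $K=W_OW_VD\LN(x)$ and $\mathcal B=D\FNN_\theta(x)$.
\item Enlarge the prefix from $[0,p]$ to $[0,p']$ and keep the query $X(p)$. Then $K$ and $\mathcal B$ change by at most $C(p'-p)/p'$. The value of $\mathscr F_\theta$ changes by at most this amount times the oscillation of $X$ on $[0,p']$.
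\end{enumerate}
\end{lemma}

\begin{proof}
The map $\LN$ and its first two derivatives are globally bounded. Hence all tokenwise factors above are bounded and Lipschitz, and the denominator of $a_h$ is bounded below. Together with \eqref{eq:S}, this gives (a). For (b), note that $a_h=1$ and $v_h=\bar v_h$. For (c), the averages of a function over the two prefixes differ by at most $(p'-p)/p'$ times its oscillation. Apply this to each numerator and denominator.
\end{proof}

\subsection{Adjoints and positional influence}
\paragraph{Finite networks.}
Put $\varepsilon=T/M$, $t_k=k\varepsilon$ and $\varepsilon_k=\varepsilon\zeta(t_k)$. For $0\le k<M$,
\begin{equation}\label{eq:layer}
\widetilde X_{k+1}=X_k+\varepsilon_k\Attn_{\theta_k}(X_k),\qquad
X_{k+1}=\widetilde X_{k+1}+\varepsilon_k\FNN_{\theta_k}(\widetilde X_{k+1}).
\end{equation}
The training state is $\vartheta=(\theta_0,\dots,\theta_{M-1},\Wo)\in\R^{d_\vartheta}$, with $\Wo\in\R^{d\times d_v}$. Labels $Y_i$ are probability vectors, and $(X_0,Y)$ has law $\mathcal D$. The loss, adjoint and influence are
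\[
\ell=-\sum_i\alpha_iY_i^\top\log\sm(\Wo^\top X_{M,i}),\qquad
P_{k,j}=\nabla_{X_{k,j}}\ell,\qquad I_\vartheta(j)=\E_{\mathcal D}|P_{0,j}|^2 .
\]
The \emph{token-averaged} loss has $\alpha_i=1/L$. The \emph{last-token} loss has $\alpha_L=1$.

\paragraph{Continuous depth and position.}
A bounded measurable control $\theta:[0,T]\to\Theta$ drives the flow $\partial_tX_t=\zeta(t)\mathscr F_{\theta_t}(X_t)$. By Lemma~\ref{lem:block}, this flow is well posed on bounded measurable fields on $[0,1]$. Let $K_t,\mathcal B_t$ be the coefficients of \eqref{eq:lin} along the flow, multiplied by $\zeta(t)$. For a bounded query density $\chi$, the adjoint solves
\begin{equation}\label{eq:adj}
-\partial_tP_t=\mathcal G_tP_t,\qquad
(\mathcal G_tP)(q):=\mathcal B_t(q)^\top P(q)+\int_q^1K_t(p,q)^\top P(p)\frac{\dd p}p,
\end{equation}
with $P_T=\chi\,\Wo\bigl(\sm(\Wo^\top X_T)-Y\bigr)$. The influence is $I(p)=\E|P_0(p)|^2$.

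The operators $\mathcal G_t$ are uniformly bounded on $L^2(0,1)$ by Hardy's inequality. For each $\eta>0$ they are also bounded for the norm $\sup_qq^\eta|P(q)|$, because $\int_q^1p^{-1-\eta}\dd p\le q^{-\eta}/\eta$. Therefore
\begin{equation}\label{eq:apriori}
|P_t(q)|\le C_\eta q^{-\eta}\qquad(\eta>0).
\end{equation}

In both models, $\mL,\mM,\mR$ are the averages of the normalized influence over the positions with $p$, or $j/L$, in $[0,\delta)$, $[\delta,1-\delta)$ and $[1-\delta,1]$. The normalization cancels in their ratios.

\subsection{The joint depth and length limit}
Constant fields stay constant under the flow. The field starting from $x$ follows the \emph{one-token equation}
\begin{equation}\label{eq:one}
\dot x_t=\zeta(t)\bigl(W_OW_V\LN(x_t)+\FNN_{\theta_t}(x_t)\bigr),\qquad x_0=x,
\end{equation}
with all weights taken from $\theta_t$. Lemma~\ref{lem:block}(a) and Gronwall's inequality on $[0,p]$ give
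\begin{equation}\label{eq:near}
\sup_{q\le p}|X_t(q)-x_t|\le C\sup_{q\le p}|X_0(q)-x| .
\end{equation}

\begin{theorem}[Joint limit of states and influence]\label{thm:limit}
Let the fields $X_0,Y$ be bounded and Lipschitz on $[0,1]$, uniformly over the data. Give the finite network their samples at $i/L$, and take $\alpha_i=1/L$ and $\chi=1$. Let $\theta$ be bounded and measurable, and let the layer controls $\theta^\varepsilon(t)=\theta_k$, $t\in[t_k,t_{k+1})$, be uniformly bounded. Put $\mathcal E=\varepsilon+\|\theta^\varepsilon-\theta\|_{L^1}$. Then, for every $\eta\in(0,1/2)$,
\begin{gather*}
\max_{k,i}|X_{k,i}-X_{t_k}(i/L)|\le C(\mathcal E+L^{-1}),\\
\int_0^1\bigl|L^2I_\vartheta(\lceil Lp\rceil)-I(p)\bigr|\dd p\le C_\eta(\mathcal E+L^{-1+2\eta}).
\end{gather*}
\end{theorem}
The proof is in Appendix~\ref{app}. For comparison, \cite[Theorem~2.7]{hy} bounds the error of one attention layer at token $i$ by $C/i$.

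\section{Gradient Flow and the Influence Profile at Finite Depth}\label{sec:finite}

\subsection{Training and the two-sided profile estimate}
Let $R(\vartheta)=\E\,\ell$ be a training risk, and let $\dot\vartheta_s=-\nabla R(\vartheta_s)$. The length, query weights and data law that define $R$ may differ from those used to evaluate $I_\vartheta$. For instance, one may train on all tokens and evaluate on the last. Both data laws are fixed before the initialization is drawn.

\begin{assumption}[Bounded tokens and random initialization]\label{ass:finite}
The activation is real-analytic. For training and evaluation data, $|X_{0,i}|\le R_0$ almost surely for all $i$. The initialization $\vartheta_0$ has a bounded density with bounded support.
\end{assumption}

This covers GELU, SiLU and $\tanh$. Tokens and labels need no independence, stationarity or regularity in the position. In this section, constants depend only on the architecture (including $M$), on $R_0$, $s_{\max}$ and the initial law, and on the radius of the closed ball $\mathbb B_\varrho\subset\R^{d_\vartheta}$ under consideration. They never depend on $L$, $\alpha$ or $\mathcal D$.

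\begin{theorem}[Universality of the Ces\`aro profile]\label{thm:profile}
Under Assumption~\ref{ass:finite}, $I_\vartheta(j)\le Cw_j^2$ for all $j$ and all $\vartheta\in\mathbb B_\varrho$. For every set $E$ of positions and every $\tau\in(0,1)$,
\begin{equation}\label{eq:small}
\Leb\Bigl\{\vartheta\in\mathbb B_\varrho:\ \sum_{j\in E}I_\vartheta(j)<\tau\sum_{j\in E}w_j^2\Bigr\}\le C\tau^c .
\end{equation}
Moreover, Theorem~\ref{thm:main}(ii) holds.
\end{theorem}

The proof uses three lemmas. Let $\mathbb B_{\varrho,r}$ be the open $r$-neighborhood of $\mathbb B_\varrho$ in $\mathbb C^{d_\vartheta}$.

\begin{lemma}[A complex neighborhood independent of the length]\label{lem:holo}
For each $\varrho$ there are $r,C>0$ such that, for every example, $\ell$ and $P_{0,j}$ extend holomorphically to $\mathbb B_{\varrho,r}$ and satisfy $|\ell|\le C$ and $|P_{0,j}|\le Cw_j$ there.
\end{lemma}

\begin{proof}
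Let $\mathcal T(b,r)$ be the convex set of complex $(\theta,X)$ such that $\theta$ and every token have real part of norm less than $b$ and imaginary part of norm less than $r$. The maps $s_h$, $v_h$ and $\FNN$ are real-analytic in $\theta$ and at most two tokens. So for each $b$ there is $r(b)>0$, independent of $L$, such that on $\mathcal T(b,r(b))$ these maps and their first derivatives are holomorphic and bounded, and $|\im s_h|\le\pi/3$. The last condition gives
\[
\re\langle e^{s_h}\rangle_i\ge\tfrac12\langle e^{\re s_h}\rangle_i\ge c .
\]
Both sublayers in \eqref{eq:layer} are therefore holomorphic on this set. Each output token and its $\theta$-derivative are bounded. By \eqref{eq:lin}, the $(i,j)$ block of the Jacobian is bounded by $C(\Id+\mathsf C)_{ij}$ for the attention sublayer and by $C\,\Id_{ij}$ for the feed-forward sublayer.

The rows of $\mathsf C$ sum to one. Hence each sublayer is Lipschitz in $(\theta,X)$ for the maximum norm over tokens, with a constant independent of $L$. It is also real on real arguments. Thus for $r\le r(b)$ it maps $\mathcal T(b,r)$ to tokens whose real and imaginary parts have norm less than $C(b)$ and $C(b)r$. Choose the real bounds for the $2M$ sublayers successively, and then choose the initial $r$ small enough for all of them.

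After a further decrease of $r$, the logits have imaginary parts of modulus at most $\pi/3$. The softmax denominators then have real part at least $c$. So $\ell$ is holomorphic and bounded, and $|P_{M,i}|\le C\alpha_i$. The chain rule and the Jacobian bounds give $|P_{0,j}|\le Cw_j$.
\end{proof}

Unknown labels can give the terminal adjoint arbitrary signs. The next lemma eliminates the labels by comparing two networks that have the same Jacobians.

\begin{lemma}[Two test networks]\label{lem:test}
There are $\vartheta^+,\vartheta^-$, depending only on the architecture, such that for every example and every $j$,
\[
|P_{0,j}(\vartheta^+)|^2+|P_{0,j}(\vartheta^-)|^2\ge cw_j^2 .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $e\in V$, and write $e_1$ for a first coordinate vector. In every layer take $\gamma_{\LN}=\one$, $W_{V,1}=e_1e^\top$ and $W_{O,1}=ee_1^\top$. In the last layer take $b_2=\pm e/\varepsilon_{M-1}$. Take $\Wo=ee_1^\top$, and set all other parameters to zero.

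The two networks agree until the final bias is added. Their states are uniformly bounded, and $e^\top X^\pm_{M,i}=y_i\pm1$ with $|y_i|\le C$. Put $\psi(y)=\exp(y)/(\exp(y)+d_v-1)$. Then
\[
P^\pm_{M,i}=\alpha_i\bigl(\psi(y_i\pm1)-Y_{i,1}\bigr)e .
\]
Hence $\Delta_{k,j}:=e^\top(P^+_{k,j}-P^-_{k,j})$ satisfies $\Delta_{M,i}=\alpha_i(\psi(y_i+1)-\psi(y_i-1))\ge c\alpha_i$.

In layer $k$ of both networks, $\mathcal B=0$ and $K(i,j)=ee^\top S(X_{k,j})$. Therefore
\[
\Delta_{k,j}=\Delta_{k+1,j}+\varepsilon_k\,e^\top S(X_{k,j})e\,\sum_{i\ge j}\frac{\Delta_{k+1,i}}i .
\]
By \eqref{eq:S} and backward induction, $\Delta_k\ge c(\Id+\mathsf C^\top)\Delta_{k+1}\ge0$ entrywise. So $\Delta_0\ge cw$, which proves the claim.
\end{proof}

\begin{lemma}[Sublevel sets; cf.\ \cite{brudnyi,nsv}]\label{lem:sub}
Let $G$ be holomorphic on $\mathbb B_{\varrho,r}$, with $|G|\le1$ and $|G(\vartheta^*)|\ge c_0>0$ at some $\vartheta^*\in\mathbb B_\varrho$. Then $\Leb\{\vartheta\in\mathbb B_\varrho:|G|<\tau\}\le C\tau^c$ for all $\tau>0$, where $C,c$ depend only on $d_\vartheta,\varrho,r,c_0$.
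\end{lemma}

\begin{proof}
Let $\Omega$ be the complex $r/(2\varrho)$-neighborhood of $[0,1]$. Fix a conformal map $\varphi$ of $\Omega$ onto the unit disc with $\varphi(0)=0$, and fix $r_1<r_2<1$ with $|\varphi|\le r_1$ on $[0,1]$. For $\vartheta'\in\mathbb B_\varrho$, define $f$ on the disc by $f(\varphi(\xi))=G(\vartheta^*+\xi(\vartheta'-\vartheta^*))$.

By Jensen's formula, $f$ has at most $n_0=n_0(c_0,r_2)$ zeros $z_l$ in $|z|<r_2$; take $n_0\ge1$. Divide $f$ by the Blaschke factors $r_2(z-z_l)/(r_2^2-\bar z_lz)$. On $|z|<r_2$ the quotient has no zeros and has modulus at most one, and at $0$ its modulus is at least $c_0$. Harnack's inequality, applied to minus the logarithm of this modulus, bounds it below by some $c_1>0$ on $|z|\le r_1$. Thus $|f(z)|\ge c_1\prod_l(|z-z_l|/2)$ there.

For $\tau<c_1$ and $\xi\in[0,1]$, the inequality $|f(\varphi(\xi))|<\tau$ now forces $|\varphi(\xi)-z_l|\le2(\tau/c_1)^{1/n_0}$ for some $l$. Since $\varphi$ is bi-Lipschitz on $[0,1]$, these $\xi$ have measure at most $C\tau^{1/n_0}$. Integrate in polar coordinates about $\vartheta^*$, with $\vartheta'$ the end of each ray in $\mathbb B_\varrho$. The case $\tau\ge c_1$ follows by increasing $C$.
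\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
The upper bound is in Lemma~\ref{lem:holo}. For \eqref{eq:small} we may assume that $\sum_Ew_j^2>0$ and, after enlarging $\varrho$, that $\vartheta^\pm\in\mathbb B_\varrho$. Define, without complex conjugation,
\[
G(\vartheta):=\sum_{j\in E}\E\bigl[P_{0,j}^\top P_{0,j}\bigr]\Big/\sum_{j\in E}w_j^2 .
\]
By Lemma~\ref{lem:holo}, $G$ is holomorphic on $\mathbb B_{\varrho,r}$ and $|G|\le C$. By Lemma~\ref{lem:test}, $G(\vartheta^+)+G(\vartheta^-)\ge c$. Lemma~\ref{lem:sub}, applied to $G/C$, gives \eqref{eq:small}.

Since $R\ge0$, the gradient flow satisfies $\int_0^s|\dot\vartheta|^2\le R(\vartheta_0)\le C$, so $|\vartheta_s-\vartheta_0|\le\sqrt{Cs}$. It therefore exists globally and stays in a fixed ball $\mathbb B_\varrho$ up to time $s_{\max}$. Lemma~\ref{lem:holo} and Cauchy's estimates bound $\nabla^2R$ on this ball. By Liouville's formula, the injective map $\vartheta_0\mapsto\vartheta_s$ has Jacobian determinant
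\[
\exp\Bigl(-\int_0^s\operatorname{tr}\nabla^2R(\vartheta_{s'})\dd s'\Bigr)\ge e^{-Cs_{\max}} .
\]
So the density of $\vartheta_s$ is bounded by a constant, and \eqref{eq:small} gives Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Primacy, recency and the middle deficit}
For a random ratio $Z$ and a number $z>0$, write $Z\approx z$ if $c\tau z\le Z\le Cz/\tau$ with probability at least $1-C\tau^c$, for every $\tau\in(0,1)$.

\begin{corollary}[Lost-in-the-Middle for every data law]\label{cor:lim}
Under Assumption~\ref{ass:finite}, let $s\le s_{\max}$ and $2/L\le\delta\le1/4$. At $\vartheta_s$,
\[
\begin{array}{lll}
\text{token-averaged loss:}&\mL/\mM\approx\log^{2M}(1/\delta),&\mR/\mM\approx1,\\[2pt]
\text{last-token loss:}&\mL/\mM\approx\log^{2M-2}(1/\delta),&\mR/\mM\approx L/\delta .
\end{array}
\]
Primacy in the first case, and Lost-in-the-Middle in the second case when $M\ge2$, each have probability at least $1-C(\log\frac1\delta)^{-c}$.
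\end{corollary}

\begin{proof}
Put $\mathsf h_j=\sum_{i=j}^L1/i$ and $u_j=1+\log(L/j)$, so that $1+\mathsf h_j\asymp u_j$. We have
\[
\frac{\mathsf h_j^n}{n!}\le\bigl((\mathsf C^\top)^n\one\bigr)_j=\sum_{j\le i_1\le\dots\le i_n\le L}\frac1{i_1\cdots i_n}\le\mathsf h_j^n .
\]
Expanding \eqref{eq:w} gives $w_j\asymp u_j^M/L$ for the token-averaged loss. For the last-token loss, $\mathsf C^\top\alpha=\one/L$, so $w_j\asymp1_{\{j=L\}}+u_j^{M-1}/L$.

Each boundary region contains between $\delta L/2$ and $2\delta L$ tokens, and the middle contains at least $3L/8$. For fixed $n$, comparison with $\int(1+\log\frac1p)^n\dd p$ shows that the average of $u_j^n$ has order $\log^n(1/\delta)$ on the left and order one on the other two regions. For the last-token loss, the term $j=L$ makes the right average of $w_j^2$ of order $1/(\delta L)$. Apply Theorem~\ref{thm:main}(ii) to the three regions to obtain the four ratios.

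Finally take $\tau=1/\log(1/\delta)$. The relevant lower bounds exceed one when $\delta$ is below a constant. For larger $\delta$ the last assertion holds after increasing $C$.
\end{proof}

\begin{remark}[Other protocols and initial laws]
The estimate is two-sided, so it gives a necessary and sufficient condition for every query protocol. Along any sequence of lengths, data laws and pairs of regions on which $w\not\equiv0$, the ratio of average influences diverges in probability exactly when the corresponding ratio for $w^2$ diverges.

Any absolutely continuous initial law, such as a nondegenerate Gaussian, is a total-variation limit of laws allowed by Assumption~\ref{ass:finite}. For such a law, the failure probabilities in the last sentence of Corollary~\ref{cor:lim} still tend to zero with $\delta$, uniformly in $L$ and the data.
\end{remark}

\section{Primacy and Recency in Continuous Depth}\label{sec:cont}

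\subsection{The primacy exponent and the one-token spectrum}\label{sec:exponent}

\begin{assumption}[Regularity at the left endpoint]\label{ass:cont}
There are $R_0<\infty$ and $a\in(0,1]$ such that, almost surely and for all $p$, $|X_0(p)|\le R_0$ and
\[
|X_0(p)-X_0(0)|+|Y(p)-Y(0)|+|\chi(p)-\chi(0)|\le R_0p^a .
\]
The label $Y(0)$ is one-hot, and $\chi(0)>0$.
\end{assumption}

This assumption holds throughout the section. Bounded sets of $H^1$ inputs satisfy it with $a=1/2$. Define
\begin{equation}\label{eq:kappa}
\mathcal J(\delta):=\frac1\delta\int_0^\delta I(p)\dd p,\qquad
\kappa:=\limsup_{\delta\downarrow0}\frac{\log(1+\mathcal J(\delta))}{\sqrt{\log(1/\delta)}} .
\end{equation}
If $\int_0^1I>0$, then $\mL/\mM=(1+o(1))\mathcal J(\delta)/\int_0^1I$. So $\kappa$ is the growth exponent of the primacy ratio.

For $(x,y)=(X_0(0),Y(0))$, solve \eqref{eq:one} and put
\[
A_t:=\zeta(t)W_OW_VD\LN(x_t),\quad B_t:=\zeta(t)D\FNN_{\theta_t}(x_t),\quad
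g:=\chi(0)\Wo\bigl(\sm(\Wo^\top x_T)-y\bigr).
\]
The matrices $A_t^\top$ and $B_t^\top$ have range in $V$. Let $N_t:=A_t^\top|_V$, extended to the complexification of $V$. Define
\begin{equation}\label{eq:Gamma}
\rho_t(\phi):=\max_{\lambda\in\spec N_t}\re(e^{-\ii\phi}\lambda),\qquad
\Gamma(x):=\max_{0\le t\le T,\ 0\le\phi\le\pi/2}\ \cos\phi\int_0^t\rho_r(\phi)\dd r .
\end{equation}
Let $\mathcal S$ be the compact support of the law of $(X_0(0),Y(0))$, and set $\Gamma_*:=\max_{\mathcal S}\Gamma$.

The function $\rho_t$ is even in $\phi$. For $\Lambda\in\mathbb C$ and the principal square root,
\begin{equation}\label{eq:trig}
\cos\phi\,\re(e^{-\ii\phi}\Lambda)=\tfrac12\bigl(\re\Lambda+\re(e^{-2\ii\phi}\Lambda)\bigr)\le\tfrac12(\re\Lambda+|\Lambda|)=(\re\sqrt\Lambda)^2 .
\end{equation}
If the right side is positive, equality holds in $|\phi|\le\pi/2$ exactly at $\phi=\arg\sqrt\Lambda$.

\begin{remark}[When $\Gamma$ vanishes]\label{rem:zero}
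We have $\Gamma(x)=0$ if and only if $N_t$ has real spectrum for almost every $t$ and $\int_0^t\max\spec N_r\dd r\le0$ for every $t$. Indeed, suppose $\Gamma(x)=0$. Letting $\phi\uparrow\pi/2$ gives $\int_0^T\max\im\spec N_r\dd r\le0$, so the spectra are real, and $\phi=0$ gives the second condition. Conversely, for real spectra $\rho_t(\phi)=\cos\phi\,\max\spec N_t$ on $[0,\pi/2]$.
\end{remark}

\subsection{The Volterra adjoint at the left endpoint}

\begin{proposition}[Contour representation]\label{prop:normal}
For each example there is a measurable $f:[0,T]\to V$ with $|f_t|\le C$ and the following property. Let $\Psi_t(z)$, $z\in\mathbb C$, solve
\[
-\partial_t\Psi_t=(B_t^\top+zA_t^\top)\Psi_t+f_t,\qquad\Psi_T=g .
\]
Then, for $u\ge0$ and uniformly over the data,
\begin{equation}\label{eq:U}
P_0(e^{-u})=U(u)+O(e^{-au/2}),\qquad U(u):=\frac1{2\pi\ii}\oint e^{u/z}\Psi_0(z)\frac{\dd z}z ,
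\end{equation}
where the contour winds once around $0$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:block} and \eqref{eq:near} give, for $0\le q\le p$,
\[
|K_t(p,q)-A_t|+|\mathcal B_t(p)-B_t|+|P_T(p)-g|\le Cp^a,\qquad|K_t(p,q)-K_t(p,0)|\le Cq^a .
\]
Put $Q_t(u)=P_t(e^{-u})$. By \eqref{eq:apriori}, $|Q_t(u)|\le Ce^{au/2}$. Hence
\[
f^0_t:=\int_0^\infty\bigl(K_t(e^{-v},0)-A_t\bigr)^\top Q_t(v)\dd v
\]
is a bounded element of $V$. The integral in \eqref{eq:adj} equals $\int_0^uK_t(e^{-v},e^{-u})^\top Q_t(v)\dd v$. Replacing the second argument of $K_t$ by $0$, replacing $\mathcal B_t$ by $B_t$, and adding the part $v>u$ of $f_t^0$ each cost $O(e^{-au/2})$. So
\[
-\partial_tQ_t=B_t^\top Q_t+A_t^\top\!\int_0^uQ_t+f^0_t+r_t(u),\qquad|r_t(u)|+|Q_T(u)-g|\le Ce^{-au/2}.
\]
The operator $D\mapsto\int_u^\infty D$ is bounded for the norm $\sup_ue^{au/2}|D(u)|$. Thus the linear equation
\[
-\partial_tD_t=B_t^\top D_t-A_t^\top\!\int_u^\infty D_t+r_t,\qquad D_T=Q_T-g,
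\]
has a solution with $|D_t(u)|\le Ce^{-au/2}$. The difference $U_t=Q_t-D_t$ satisfies
\[
-\partial_tU_t=B_t^\top U_t+A_t^\top\!\int_0^uU_t+f_t,\qquad U_T=g,\qquad f_t:=f_t^0+A_t^\top\!\int_0^\infty D_t\in V .
\]
This equation has a unique bounded solution on each bounded $u$-interval. The function $\Psi_t$ is entire in $z$, and $\int_0^ue^{v/z}\dd v=z(e^{u/z}-1)$. Hence $(2\pi\ii)^{-1}\oint e^{u/z}\Psi_t(z)\dd z/z$ is that solution.
\end{proof}

Let $\Phi_z(r,t)$ be the propagator on $V$ given by $\partial_t\Phi_z=\Phi_z(B_t^\top+zN_t)$ and $\Phi_z(r,r)=\Id$. Variation of constants for $\Psi_t-g$ gives
\begin{equation}\label{eq:duh}
\Psi_0(z)=g+\int_0^T\Phi_z(0,t)\bigl(zA_t^\top g+B_t^\top g+f_t\bigr)\dd t .
\end{equation}
From now on we write $z=|z|e^{-\ii\phi}$.

\begin{lemma}[Spectral bound for the propagator]\label{lem:prop}
Let $N_t,B_t$ be any bounded measurable matrices, define $\rho_t$ and $\Phi_z$ as above, and let $\eta>0$. There is $C_\eta$ such that:
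\begin{enumerate}[label=(\alph*)]
\item $\|\Phi_z(0,t)\|\le C_\eta\exp\bigl(|z|(\int_0^t\rho(\phi)+\eta)\bigr)$ for all $z$ and $t$;
\item on a closed interval where $N$ is continuous, $\|\Phi_z(r,t)\|\le C_\eta\exp\bigl(|z|\int_r^t(\rho(\phi)+\eta)\bigr)$ for $r\le t$.
\end{enumerate}
For the one-token coefficients, (a) is uniform in $|x|\le R_0$.
\end{lemma}

\begin{proof}
Schur triangularization followed by diagonal scaling gives $C_1=C_1(\eta)\ge1$ with the following property. For every matrix $\widetilde N$ in a fixed bounded set, there is $\mathsf S$ with condition number at most $C_1$ such that $\mathsf S^{-1}\widetilde N\mathsf S$ is within $\eta$ of the diagonal matrix of eigenvalues.

Choose a step function $\widetilde N_t$ in that set with $\int_0^T(C_1\|N_t-\widetilde N_t\|+\sup_\phi|\rho_t-\widetilde\rho_t|)\dd t<\eta$. This is possible because $\rho$ is uniformly continuous in the matrix. On each step, the logarithmic growth rate of $\|\Phi_z\mathsf S\|$ is at most
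\[
|z|\bigl(\widetilde\rho_t(\phi)+\eta+C_1\|N_t-\widetilde N_t\|\bigr)+C_1\|B_t\| .
\]
Each step costs one further factor $C_1$, and the number of steps is independent of $z$. This proves (a) after renaming $\eta$. For (b), approximate $N$ uniformly instead. One step function serves all first tokens near a given $x$, so compactness gives the last assertion.
\end{proof}

\begin{proposition}[Universal upper bound]\label{prop:upper}
For every bounded measurable control and every $\eta>0$,
\[
I(p)\le C_\eta\exp\bigl((4\sqrt{\Gamma_*}+\eta)\sqrt{\log(1/p)}\bigr).
\]
In particular, $\kappa\le4\sqrt{\Gamma_*}$.
\end{proposition}

\begin{proof}
Put $H(\phi)=\max_t\int_0^t\rho_r(\phi)\dd r\ge0$. By \eqref{eq:duh} and Lemma~\ref{lem:prop}, $|\Psi_0(z)|\le C_\eta e^{|z|(H(\phi)+\eta)}$. Let $\gamma>0$ satisfy $\gamma^2\ge\Gamma(x)$, and take $r_0>0$ so small that $r_0\max H\le\gamma/2$ for all examples. For $u\ge1$, use in \eqref{eq:U} the contour
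\begin{equation}\label{eq:contour}
|z|=\sqrt u\,\mathsf r(\phi),\qquad\mathsf r(\phi):=\max\{\gamma^{-1}\cos\phi,\ r_0\}.
\end{equation}
On it, $|\mathrm dz/z|\le C|\mathrm d\phi|$, and
\begin{equation}\label{eq:oncontour}
\re(u/z)\le\gamma\sqrt u,\qquad|z|H(\phi)\le\sqrt u\,\max\{\gamma^{-1}H(\phi)\cos\phi,\ \gamma/2\}\le\gamma\sqrt u .
\end{equation}
Hence $|U(u)|\le C_\eta e^{(2\gamma+\eta)\sqrt u}$ for every $\eta>0$. Taking $\gamma$ slightly larger than $\sqrt{\Gamma_*}$ gives the pointwise bound. The bound on $\kappa$ follows from $\mathcal J(e^{-u})=\int_0^\infty e^{-v}I(e^{-u-v})\dd v$ and $\sqrt{u+v}\le\sqrt u+\sqrt v$.
\end{proof}

\subsection{Primacy from a dominant eigenvalue}
Now let the control be Lipschitz on each piece of a finite partition of $[0,T]$. Coefficients are extended to each closed piece by one-sided limits, written $t-$ and $t+$.

\begin{definition}[Nondegenerate first token]\label{def:nd}
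The pair $(x,y)$ is \emph{nondegenerate} if $\Gamma(x)>0$ and the following hold.
\begin{enumerate}[label=(N\arabic*)]
\item The maximum defining $\Gamma(x)$ is attained at a single point $(t_*,\phi_*)$, and $t_*$ is a partition point. The matrix $N_{t_*-}$ is invertible and $\rho_{t_*-}(\phi_*)>0$. If $t_*<T$, then $\rho_{t_*+}(\phi_*)<0$.
\item On each closed piece in $[0,t_*]$, exactly one eigenvalue $\lambda_t$ attains $\rho_t(\phi_*)$, and it is simple. Its spectral projection is denoted by $\pi_t$.
\item At partition points in $(0,t_*)$, $\pi_{t-}\pi_{t+}\ne0$. Moreover $\pi_{t_*-}(v_--v_+)\ne0$, where $v_\pm:=N_{t_*\pm}^{-1}A_{t_*\pm}^\top g$, except that $v_+:=0$ if $t_*=T$.
\end{enumerate}
\end{definition}

These conditions involve only the one-token equation and the first label. Lemma~\ref{lem:dense} will show that a small perturbation enforces them whenever $\Gamma(x)>0$.

\begin{theorem}[Exact boundary asymptotics]\label{thm:exact}
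Suppose that $(X_0(0),Y(0))$ is nondegenerate, and put $\Lambda=\int_0^{t_*}\lambda_t\dd t$. Then $\re\sqrt\Lambda=\sqrt{\Gamma(x)}$, and there is a vector $c_*\ne0$, depending on the example only through $(x,y)$, such that
\begin{equation}\label{eq:exact}
P_0(e^{-u})=u^{-1/4}\re\bigl[(c_*+o(1))\,e^{2\sqrt{\Lambda u}}\bigr]\qquad(u\to\infty).
\end{equation}
For all sufficiently small $\delta=e^{-u}$,
\begin{equation}\label{eq:window}
\frac1\delta\int_0^\delta|P_0(p)|^2\dd p\ge cu^{-3/2}e^{4\sqrt{\Gamma(x)u}} .
\end{equation}
\end{theorem}

\begin{proof}
Put $\gamma=\sqrt{\Gamma(x)}$. The left side of \eqref{eq:trig} is at most $\gamma^2$ for $|\phi|\le\pi/2$, with equality at $\phi_*$. Hence $\re\sqrt\Lambda=\gamma$ and $\arg\sqrt\Lambda=\phi_*<\pi/2$. In Steps 1 and 2, $z\to\infty$ in a sufficiently narrow sector around $\phi=\phi_*$.

\emph{Step 1: the dominant mode.} On a piece $[t',t'']\subset[0,t_*]$, the projection $\pi_t$ is Lipschitz. Transporting an adapted basis by $\dot{\mathsf S}=[\dot\pi,\pi]\mathsf S$ gives a Lipschitz invertible $\mathsf S_t$ with $\mathsf S_t^{-1}N_t\mathsf S_t=\diag(\lambda_t,N_t')$. The matrix $\widetilde\Phi(t)=e^{-z\int_{t'}^t\lambda}\,\mathsf S_{t'}^{-1}\Phi_z(t',t)\mathsf S_t$ solves
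\[
\partial_t\widetilde\Phi=\widetilde\Phi\bigl(z\diag(0,N_t'-\lambda_t)+\widetilde B_t\bigr),\qquad
\widetilde B=\mathsf S^{-1}B^\top\mathsf S+\mathsf S^{-1}\dot{\mathsf S}\in L^\infty .
\]
By (N2) and Lemma~\ref{lem:prop}(b), the propagator from $r$ to $t$ without $\widetilde B$ is $\diag(1,O(e^{-c|z|(t-r)}))$. Expand $\widetilde\Phi$ in its Dyson series in $\widetilde B$. The $n$th term is bounded by $C^{n+1}/n!$, uniformly in $z$. So $\widetilde\Phi$ is bounded, and dominated convergence gives
\[
\widetilde\Phi(t'')\longrightarrow\diag\Bigl(\exp\int_{t'}^{t''}\widetilde B_{11},\ 0\Bigr).
\]
In the original basis, this limit has the range of $\pi_{t'+}$ and the kernel of $\pi_{t''-}$. Multiplying over the pieces and using (N3), we get
\begin{equation}\label{eq:mode}
\|\Phi_z(0,t)\|\le Ce^{\re(z\int_0^t\lambda)}\ \ (t\le t_*),\qquad
e^{-z\Lambda}\Phi_z(0,t_*)\to\Phi_*,\qquad\ker\Phi_*=\ker\pi_{t_*-}.
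\end{equation}

\emph{Step 2: the forcing is negligible.} We claim that
\begin{equation}\label{eq:loc}
\|e^{-z\Lambda}\Phi_z(0,t)\|\le Ce^{-c|z||t-t_*|}\qquad(0\le t\le T).
\end{equation}
Just below $t_*$, this follows from \eqref{eq:mode} and $\rho_{t_*-}(\phi_*)>0$. Just above $t_*$, factor the propagator at $t_*$ and use Lemma~\ref{lem:prop}(b) with $\rho_{t_*+}(\phi_*)<0$. For the remaining $t$, uniqueness of the maximizer gives $\int_0^t\rho(\phi)\le\re(e^{-\ii\phi}\Lambda)-c$ in a narrow sector, and Lemma~\ref{lem:prop}(a) applies.

On either side of $t_*$ and close to it, $v_t=N_t^{-1}A_t^\top g$ is Lipschitz, and
\[
z\Phi_zA_t^\top g=\partial_t(\Phi_zv_t)-\Phi_z(B_t^\top v_t+\dot v_t),\qquad\Phi_z=\Phi_z(0,t).
\]
Insert this in \eqref{eq:duh} and multiply by $e^{-z\Lambda}$. By \eqref{eq:loc}, terms supported away from $t_*$ are exponentially small. Integrals of $\Phi_z$ against bounded functions, including $f_t$, contribute $O(1/|z|)$. Only the boundary terms at $t_*$ remain, so
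\begin{equation}\label{eq:Psi}
e^{-z\Lambda}\Psi_0(z)\longrightarrow c_0:=\Phi_*(v_--v_+)\ne0 .
\end{equation}

\emph{Step 3: the saddle point.} Use the contour \eqref{eq:contour} with $r_0<\gamma^{-1}\cos\phi_*$. Outside small arcs around $\pm\phi_*$, (N1) improves the last bound in \eqref{eq:oncontour} to $(\gamma-c)\sqrt u$. That part of the contour contributes $O(e^{(2\gamma-c/2)\sqrt u})$.

On the arc around $\phi_*$, put $\omega=\sqrt u/z=\gamma(1+\ii\tan\phi)$. Then $\omega=\sqrt\Lambda+\ii\xi$, with $\xi$ in a real interval around $0$, and
\[
u/z+z\Lambda=\sqrt u\,\bigl(2\sqrt\Lambda-\xi^2/\omega\bigr),\qquad\re(1/\omega)\ge c .
\]
Each derivative of $U$ adds a factor $\omega/\sqrt u$ to the integrand. So for $n=0,1,2$, the contribution of this arc to $u^{n/2}U^{(n)}(u)$ is
\[
\frac{e^{2\sqrt{\Lambda u}}}{2\pi}\int e^{-\sqrt u\,\xi^2/\omega}\,\omega^{n-1}\,e^{-z\Lambda}\Psi_0(z)\dd\xi
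=\frac{\Lambda^{n/2}e^{2\sqrt{\Lambda u}}}{2\sqrt\pi\,(\Lambda u)^{1/4}}\,(c_0+o(1)).
\]
Here we rescaled $\xi$ by $u^{-1/4}$ and used \eqref{eq:Psi} with dominated convergence. If $\phi_*>0$, the arc around $-\phi_*$ contributes the complex conjugate, and we set $c_*=c_0/(\sqrt\pi\Lambda^{1/4})$. If $\phi_*=0$, there is one arc, $\Lambda$ and $c_0$ are real, and $c_*$ is half of this value. In both cases
\begin{equation}\label{eq:der}
u^{n/2}U^{(n)}(u)=u^{-1/4}\re\bigl[\Lambda^{n/2}(c_*+o(1))e^{2\sqrt{\Lambda u}}\bigr].
\end{equation}
The case $n=0$ and \eqref{eq:U} give \eqref{eq:exact}.

\emph{Step 4: oscillation does not destroy the average.} Put $\mathcal A=u^{-1/4}e^{2\gamma\sqrt u}$. If $\sqrt\Lambda\notin\R$, then $|\re v|+|\re(\sqrt\Lambda v)|\ge c|v|$ for every complex vector $v$. If $\sqrt\Lambda\in\R$, then $c_*$ is real. Either way, \eqref{eq:der} gives $|U(u)|+\sqrt u|U'(u)|\ge c\mathcal A$ for large $u$. It also gives $|U''|\le C\mathcal A/u$ on $[u,u+1]$. By Taylor's formula and the equivalence of norms on affine functions,
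\[
\|U\|_{L^2(u,u+1)}\ge c\bigl(|U(u)|+|U'(u)|\bigr)-C\mathcal A/u\ge c\mathcal A/\sqrt u .
\]
The left side of \eqref{eq:window} is at least $e^{-1}\int_u^{u+1}|P_0(e^{-v})|^2\dd v$, so \eqref{eq:U} completes the proof.
\end{proof}

\begin{corollary}[Primacy at all small scales]\label{cor:prim}
If some $(x,y)\in\mathcal S$ is nondegenerate, then
\[
\liminf_{\delta\downarrow0}\frac{\log\mathcal J(\delta)}{\sqrt{\log(1/\delta)}}\ge4\sqrt{\Gamma(x)} .
\]
In particular, $\mL/\mM\to\infty$. If also $\Gamma(x)=\Gamma_*$, as when all inputs share their first token, then $\mL/\mM=\exp\bigl((4\sqrt{\Gamma_*}+o(1))\sqrt{\log(1/\delta)}\bigr)$.
\end{corollary}

\begin{proof}
We first check that nondegeneracy is open in $(x,y)$. The sign conditions, invertibility, strict dominance for $\phi$ near $\phi_*$, and (N3) persist by continuity. Any new maximizer lies near $(t_*,\phi_*)$, and the sign conditions force $t=t_*$. There the function being maximized has the form \eqref{eq:trig}, which is strictly concave near $\phi_*$. So the maximizer stays unique.

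Hence, for each $\eta>0$, a set of examples of positive probability satisfies \eqref{eq:window} with a value of $\Gamma$ above $\Gamma(x)-\eta$. Fatou's lemma gives the lower bound. Proposition~\ref{prop:upper} gives the matching upper bound.
\end{proof}

\subsection{Generic attainment of the exponent}

\begin{lemma}[Density of nondegenerate parameters]\label{lem:dense}
Assume $N_hd_k\ge d$. Let $\theta$ be continuous or piecewise Lipschitz, and let $(x,y)\in\mathcal S$ satisfy $\Gamma(x)>0$. Every uniform neighborhood of $(\theta,\Wo)$ contains a piecewise Lipschitz parameter for which $(x,y)$ is nondegenerate.
\end{lemma}

\begin{proof}
All perturbations below are small, so $\Gamma(x)$ stays positive.

\emph{Step 1: preparation.} Replace $\theta$ by a nearby step function for which $W_V\diag(\gamma_{\LN})$ is injective on each step. The number $\one^\top g$ is analytic in $\Wo$. It is nonzero at $\Wo=\one e_1^\top$, because $y$ is one-hot. So we may perturb $\Wo$ to obtain $\one^\top g\ne0$.

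\emph{Step 2: moving $A_t$ with the trajectory fixed.} By \eqref{eq:S}, the matrix $J_t=\zeta(t)W_VD\LN(x_t)$ has kernel $\R\one$. Its pseudoinverse $J_t^+$ is piecewise Lipschitz, and $J_t^+J_t=\Pi$. Given a step function $\widetilde A_t$ uniformly close to $A_t$ with $\widetilde A_t\one=0$, set
\[
\widetilde W_O=W_O+(\widetilde A_t-A_t)J_t^+,\qquad
\widetilde b_2=b_2-(\widetilde W_O-W_O)W_V\LN(x_t).
\]
This is a small piecewise Lipschitz change of the control. It leaves $x_t$ and $g$ unchanged and replaces $A_t$ by $\widetilde A_t$. We may therefore assume that $A_t=A_l$ is constant on the $l$th of $m$ pieces, of length $\Delta_l$. We may also perturb the real quantities $N_l=A_l^\top|_V$ and $A_l^\top\one\in V$ freely and independently. First make each $N_l$ invertible with simple eigenvalues.

\emph{Step 3: breaking ties.} A \emph{selection} is a tuple $(\lambda_1,\dots,\lambda_n)$ with $n\le m$ and $\lambda_l\in\spec N_l$. Its sum is $\Lambda=\sum_l\Delta_l\lambda_l$, and its value is $(\re\Lambda+|\Lambda|)/2$. The map $t\mapsto\int_0^t\rho(\phi)$ is piecewise affine, so \eqref{eq:trig} shows that $\Gamma(x)$ is the largest value of a selection. A positive value is strictly increasing in $\re\Lambda$ and in $|\im\Lambda|$.

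Real eigenvalues and conjugate pairs can be moved independently. Consider two maximal selections that are neither equal nor conjugate. If a real eigenvalue or conjugate pair of some $N_l$ is used by only one of them, moving its real part breaks the tie. Otherwise the two sums have equal real parts, and their imaginary parts are $\sum\epsilon_l\beta_l$ and $\sum\epsilon'_l\beta_l$, with $\beta_l>0$ and sign vectors $\epsilon'\ne\pm\epsilon$. Moving the $\beta_l$ then breaks the tie. Moving the $\beta_l$ also ensures that a selection with a nonreal entry has a nonreal sum. Strict inequalities survive smaller perturbations. After finitely many moves, exactly one maximal selection has $\im\Lambda\ge0$.

Let $(t,\phi)$ be a maximizer in \eqref{eq:Gamma} with $t$ a partition point. Any choice of eigenvalues attaining $\rho(\phi)$ up to time $t$ is a maximal selection with $\arg\sqrt\Lambda=\phi\ge0$. Hence $t$, $\phi$ and these eigenvalues are unique. A maximizer inside a piece would make both ends of that piece maximizers, so there is none. Uniqueness also forces the signs of the slopes on the two sides of $t_*$. This proves (N1) and (N2).

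\emph{Step 4: overlaps.} The linear map $G\mapsto\pi_lG\pi_{l+1}$ is nonzero on complex matrices, and hence on real ones. Successively conjugating $N_2,N_3,\dots$ by real matrices near the identity therefore makes each required product $\pi_l\pi_{l+1}$ nonzero, without changing any eigenvalue. Finally,
\[
N_l^{-1}A_l^\top g=\Pi g+d^{-1}(\one^\top g)\,N_l^{-1}A_l^\top\one .
\]
Since $\one^\top g\ne0$, perturbing $A_l^\top\one$ on the piece that ends at $t_*$ moves $v_-$ freely in $V$ and fixes $v_+$. This gives (N3).
\end{proof}

\begin{theorem}[The generic primacy exponent]\label{thm:generic}
Assume $N_hd_k\ge d$, and fix the data law and $\chi$. Then $\kappa=4\sqrt{\Gamma_*}$ for all $(\theta,\Wo)$ in a dense $G_\delta$ subset of $C([0,T];\Theta)\times\R^{d\times d_v}$. On this subset, $\kappa>0$ if and only if some first token in the support violates the condition of Remark~\ref{rem:zero}.
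\end{theorem}

\begin{proof}
Suppose that uniformly bounded controls converge in $L^1$ and that the readouts converge. By Lemma~\ref{lem:block} and Gronwall's inequality, the states converge uniformly. The generators $\mathcal G_t$ then converge in $L^1(0,T;\mathcal L(L^2))$, so $P_0$ converges in $L^2$. All of this is uniform over the data. Thus $\Gamma_*$ and each $\mathcal J(\delta)$ are continuous along such sequences.

Let $O_n$ be the set of parameters for which some $\delta<1/n$ satisfies
\begin{equation}\label{eq:On}
\log(1+\mathcal J(\delta))>\bigl(4\sqrt{\Gamma_*}-1/n\bigr)\sqrt{\log(1/\delta)} .
\end{equation}
This set is open and contains every parameter with $\Gamma_*=0$. Suppose that $\Gamma_*>0$ at $(\theta,\Wo)$, and choose $(x,y)\in\mathcal S$ attaining it. Lemma~\ref{lem:dense} and Corollary~\ref{cor:prim} give an arbitrarily close piecewise Lipschitz parameter, with control $\widetilde\theta$, that satisfies \eqref{eq:On} for some $\delta<1/n$.

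Add a mollification of $\widetilde\theta-\theta$ to $\theta$. The resulting control is continuous, is uniformly at least as close to $\theta$ as $\widetilde\theta$ is, and can be made arbitrarily close to $\widetilde\theta$ in $L^1$. It therefore satisfies \eqref{eq:On} with the same $\delta$. So $O_n$ is dense. By Baire's theorem, $\bigcap_nO_n$ is a dense $G_\delta$, and on it $\kappa\ge4\sqrt{\Gamma_*}$. Proposition~\ref{prop:upper} gives equality.
\end{proof}

Together with Lemma~\ref{lem:dense} and Corollary~\ref{cor:prim}, this proves Theorem~\ref{thm:main}(iv).

\subsection{Recency from causality of the backward flow}
The recency criterion of \cite[Proposition~3.5]{hy} treats $P_0-P_T$ as an additive error. It cannot be met if $2T\sup_t\|\mathcal G_t\|\ge\log2$ almost surely. The following elementary bound has no such restriction.

\begin{proposition}[Multiplicative persistence of recency]\label{prop:recency}
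Suppose that $\|\mathcal G_t\|_{L^2\to L^2}\le K_0$ for all depths and examples, and that $\E\|P_T\|_{L^2}^2>0$. Then
\[
\mR\ge(1-2\delta)\,e^{-4K_0T}\,\frac{\E\|P_T\|^2_{L^2(1-\delta,1)}}{\delta\,\E\|P_T\|^2_{L^2(0,1)}}\;\mM .
\]
If the fraction has lower limit greater than $e^{4K_0T}$ as $\delta\downarrow0$, and some point of $\mathcal S$ is nondegenerate, then Lost-in-the-Middle holds for all small $\delta$.
\end{proposition}

\begin{proof}
By \eqref{eq:adj}, the restriction of $P_t$ to $(1-\delta,1)$ solves a closed linear equation whose generator has norm at most $K_0$. Solving it forward from depth zero gives $\|P_T\|_{L^2(1-\delta,1)}\le e^{K_0T}\|P_0\|_{L^2(1-\delta,1)}$. Also $\|P_0\|_{L^2(0,1)}\le e^{K_0T}\|P_T\|_{L^2(0,1)}$. Square both bounds and take expectations. For the last assertion, add Corollary~\ref{cor:prim}.
\end{proof}

\subsection{Explicit examples and counterexamples}
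In (ii) and (iii), take $N_hd_k\ge d$, $X_0\equiv0$, a constant label, $\zeta=\chi=1$, $\gamma_{\LN}=\one$, $\beta_{\LN}=0$ and $\FNN=0$. Then $X_t\equiv0$, and $W_OW_V$ can be chosen to give any constant $N$. Choose $\Wo$ so that $0\ne g\in V$. Solving \eqref{eq:adj} gives
\[
P_t(e^{-u})=\sum_{n\ge0}\frac{((T-t)uN)^n}{(n!)^2}\,g .
\]
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Exceptional weights exist.} If $W_V=0$ in every layer, as in an example of \cite{hy}, the last-token loss gives no influence to any earlier token. So Theorem~\ref{thm:profile} needs an exceptional set.
\item \textbf{Continuous depth can reverse primacy.} For $N=-\Id$, we get the Bessel profile $P_0(e^{-u})=J_0(2\sqrt{Tu})g$. It tends to zero as $u\to\infty$, so $\mL/\mM\to0$. Here $\Gamma_*=0$.
\item \textbf{Primacy without coercivity.} Let $d=3$, identify $V$ with $\mathbb C$, and let $N$ be multiplication by $-1+\ii\beta$ with $\beta\ne0$. The first token is nondegenerate and $\Gamma_*=T(\sqrt{1+\beta^2}-1)/2>0$, so primacy holds at all small scales. The covariance that \cite[Proposition~3.4]{hy} requires to be positive is here a positive multiple of $P_t(p)^\top P_{t'}(p')$. By \eqref{eq:exact}, $P_0(p)$ winds infinitely often around the origin as $p\downarrow0$. That hypothesis therefore fails for every $\delta$.
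\end{enumerate}

\section{Conclusion and limitations}\label{sec:end}
At fixed depth, the Ces\`aro profile describes the influence of the nonlinear network up to constant factors, for typical weights and every bounded data law, during training as well as at initialization. In continuous depth, the generic primacy exponent is $4\sqrt{\Gamma_*}$. It does not depend on the query and key matrices or on any token after the first.

The constants at finite depth are not estimated and may deteriorate quickly with depth, width and training time. We therefore make no claim at a prescribed scale such as $\delta=0.2$, or in the limit of infinite training time. The argument needs an analytic activation and does not cover ReLU. In continuous depth, $\kappa$ is an upper limit and genericity is meant in the sense of Baire. We prove that the limit exists only under the hypotheses of Corollary~\ref{cor:prim}, and we do not classify the slower behavior possible when $\Gamma_*=0$. Finally, all results concern gradient sensitivity. They do not address retrieval accuracy or the regularizers proposed in \cite{hy}.

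\appendix
\section{Proof of the Joint Depth and Length Limit}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $\bar p=\lceil Lp\rceil/L$ and $\omega(p)=(\bar p-p)/\bar p\le\min\{1,(Lp)^{-1}\}$. Let $X^L_k$ and $P^L_k$ be the step functions with values $X_{k,i}$ and $LP_{k,i}$ on $((i-1)/L,i/L]$. Let $\mathscr F^L$, $K^L$, $\mathcal B^L$ be the continuum objects with the prefix $[0,\bar p]$ in place of $[0,p]$. On step functions they coincide with the finite-token objects, and Lemma~\ref{lem:block}(a) applies to them.

\emph{States.} By \eqref{eq:near}, the oscillation of $X_t$ on $[0,\bar p]$ is at most $C\bar p$. Lemma~\ref{lem:block}(c) gives
\[
|\mathscr F^L_\theta(X_t)(p)-\mathscr F_\theta(X_t)(p)|\le C\omega(p)\bar p\le C/L\qquad(0<p\le1).
\]
The split layer \eqref{eq:layer} equals $X^L_k+\varepsilon_k\mathscr F^L_{\theta_k}(X^L_k)+O(\varepsilon^2)$. Hence $e_k=\|X^L_k-X_{t_k}\|_\infty$ satisfies $e_0\le C/L$ and
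\[
e_{k+1}\le(1+C\varepsilon)e_k+C\varepsilon(\varepsilon+L^{-1})+C\int_{t_k}^{t_{k+1}}|\theta^\varepsilon-\theta|\dd t .
\]
The discrete Gronwall inequality gives the first estimate.

\emph{Adjoints.} Define, with coefficients evaluated at $(\theta_k,X_k^L)$,
\[
(\mathcal G^L_kP)(q)=\zeta(t_k)\Bigl[\mathcal B^L(q)^\top P(q)+\int_0^11_{\{q\le\bar p\}}K^L(p,q)^\top P(p)\frac{\dd p}{\bar p}\Bigr].
\]
We use the norms $\|P\|_*=\int_0^1|P(q)|q^{-\eta}\dd q$ and $\sup_qq^\eta|P(q)|$. The operators $\mathcal G_k^L$ are uniformly bounded for both, because
\[
\frac1{\bar p}\int_0^{\bar p}q^{-\eta}\dd q\le Cp^{-\eta},\qquad
\int_0^11_{\{q\le\bar p\}}\frac{p^{-\eta}}{\bar p}\dd p\le\frac1q\int_0^qp^{-\eta}\dd p+\int_q^1p^{-1-\eta}\dd p\le Cq^{-\eta}.
\]
Since $D\FNN$ is Lipschitz, the chain rule gives $P^L_k=(\Id+\varepsilon\mathcal G_k^L+O(\varepsilon^2))P^L_{k+1}$ in both operator norms. In particular, $|P^L_k(q)|\le Cq^{-\eta}$.

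For $t\in[t_k,t_{k+1})$, put $\mathcal E_t=\mathcal E+L^{-1}+|\theta^\varepsilon(t)-\theta_t|$. By the state estimate and Lemma~\ref{lem:block}(a),(c), for $q\le p$,
\[
|\zeta(t_k)K^L(p,q)-K_t(p,q)|+|\zeta(t_k)\mathcal B^L(p)-\mathcal B_t(p)|\le C(\mathcal E_t+\omega(p)).
\]
Also $1/p-1/\bar p=\omega(p)/p$ and $\bar p^{-1}\int_p^{\bar p}q^{-\eta}\dd q\le\omega(p)p^{-\eta}$. Integrating first in $q$ and using \eqref{eq:apriori}, we obtain
\[
\|(\mathcal G^L_k-\mathcal G_t)P_t\|_*\le C\int_0^1(\mathcal E_t+\omega(p))p^{-2\eta}\dd p\le C(\mathcal E_t+L^{-1+2\eta}).
\]
Furthermore, \eqref{eq:adj} and \eqref{eq:apriori} give $\|P_t-P_{t_{k+1}}\|_*\le C\varepsilon$. Hence $e'_k=\|P_k^L-P_{t_k}\|_*$ satisfies
\[
e'_k\le(1+C\varepsilon)e'_{k+1}+C\varepsilon^2+C\int_{t_k}^{t_{k+1}}(\mathcal E_t+L^{-1+2\eta})\dd t .
\]
The state estimate and the Lipschitz labels give $e'_M\le C(\mathcal E+L^{-1})$. So $e_0'\le C(\mathcal E+L^{-1+2\eta})$. Finally,
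\[
\bigl||P_0^L(q)|^2-|P_0(q)|^2\bigr|\le Cq^{-\eta}|P_0^L(q)-P_0(q)| .
\]
Integration in $q$ and over the data gives the second estimate.
\end{proof}

\begin{thebibliography}{99}
\bibitem{abnar} S.~Abnar and W.~Zuidema, Quantifying attention flow in Transformers, \emph{Proc.\ ACL}, 2020.
\bibitem{barbero} F.~Barbero et al., Transformers need glasses! Information over-squashing in language tasks, arXiv:2406.04267, 2024.
\bibitem{boas} R.~P.~Boas, \emph{Entire Functions}, Academic Press, 1954.
\bibitem{brudnyi} A.~Brudnyi, Local inequalities for plurisubharmonic functions, \emph{Ann.\ of Math.} 149 (1999), 511--533.
\bibitem{chow} B.~D.~Chowdhury, Lost in the middle at birth: an exact theory of Transformer position bias, arXiv:2603.10123, 2026.
\bibitem{dgr} M.~Duerinckx, B.~Geshkovski and S.~Rossi, Kinetic theory for Transformers and the lost-in-the-middle phenomenon, arXiv:2605.09213, 2026.
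\bibitem{elhage} N.~Elhage et al., A mathematical framework for Transformer circuits, \emph{Transformer Circuits Thread}, 2021.
\bibitem{furuya} T.~Furuya, M.~V.~de Hoop and G.~Peyr\'e, Universality and generalization of causal Transformers across context lengths, arXiv:2609.35055, 2026.
\bibitem{gibson} W.~Gibson and C.~Reisinger, Uniform scaling limits in AdamW-trained Transformers, arXiv:2605.11059, 2026.
\bibitem{hera} H.~Herasimchyk, R.~Labryga, T.~Prusina and S.~Laue, A structural theory of position bias in Transformers, arXiv:2602.16837, 2026.
\bibitem{hy} C.~Huan and H.~Yuan, An adjoint-sensitivity framework for lost-in-the-middle phenomena in causal residual Transformers, arXiv:2607.17696, 2026.
\bibitem{kpr} N.~Karagodin, Y.~Polyanskiy and P.~Rigollet, Clustering in causal attention masking, \emph{NeurIPS}, 2024.
\bibitem{liu} N.~F.~Liu et al., Lost in the middle: how language models use long contexts, \emph{Trans.\ Assoc.\ Comput.\ Linguist.} 12 (2024), 157--173.
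\bibitem{nsv} F.~Nazarov, M.~Sodin and A.~Volberg, Local dimension-free estimates for volumes of sublevel sets of analytic functions, arXiv:math/0108213, 2001.
\bibitem{nenciu} G.~Nenciu and G.~Rasche, On the adiabatic theorem for nonself-adjoint Hamiltonians, \emph{J.\ Phys.\ A} 25 (1992), 5741--5751.
\bibitem{niko} G.~Nikolaou et al., Language models are injective and hence invertible, arXiv:2510.15511, 2025.
\bibitem{wu} X.~Wu, Y.~Wang, S.~Jegelka and A.~Jadbabaie, On the emergence of position bias in Transformers, \emph{Proc.\ ICML}, 2025.
\end{thebibliography}

\end{document}
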